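\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On Learning a Hidden Hypergraph by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph with $t$ vertices and at most $s$ edges, each of size at most
$\ell$, is hidden, and a query reveals whether a chosen set of vertices
contains an edge. D'yachkov, Vorobyev, Polyanskii and Shchukin proved that
$s\ell\log_2t\,(1+o(1))$ adaptive queries suffice to find it, which is
optimal. We prove their theorem by one short induction, with the explicit
bound $s\ell\lceil\log_2t\rceil+2^{s\ell+2}$. The induction concerns a
stronger statement: any fixed number of monotone functions that together
depend on $k$ vertices can be learned with $k\log_2t+O_k(1)$ queries. We also
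extend the theorem to an arbitrary prior distribution.
\end{abstract}

\section{Introduction}
\subsection{Notations and Definitions}
Put $[t]\triangleq\{1,\dots,t\}$ and $[0]\triangleq\varnothing$. A
\textit{hypergraph} $H=H(V,E)$ consists of a finite set $V$ of vertices and a
set $E$ of non-empty subsets of $V$, called edges.

A function $f\colon 2^V\to\{0,1\}$ is \textit{monotone} if $f(S)\le f(T)$
whenever $S\subseteq T$. A vertex $v$ is \textit{relevant} for $f$ if
$f(S)\ne f(S\cup\{v\})$ for some $S\subseteq V$. It is relevant for a list of
functions if it is relevant for at least one of them.

\subsection{Statement of the problem}
Fix positive integers $s$ and $\ell$. Let $\F(t,s,\ell)$ be the family of
hypergraphs on $[t]$ with at most $s$ edges, each of size at most $\ell$, in
which no edge contains another. One member $H_{un}$ of the family is hidden.
An \textit{edge-detecting query} $S\subseteq[t]$ receives the answer $Q(S)=1$
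if $S$ contains an edge of $H_{un}$, and $Q(S)=0$ if it does not.

The ban on nested edges is tacit in \cite{dvps}. It is necessary, because an
edge that contains another edge affects no answer. Under this ban the edges
are exactly the minimal sets $S$ with $Q(S)=1$. To find $H_{un}$ it is
therefore enough to determine the function $Q$.

An \textit{adaptive $\F(t,s,\ell)$-searching algorithm} chooses each query
deterministically from the earlier answers and identifies every
$H_{un}\in\F(t,s,\ell)$. Let $N^a(t,s,\ell)$ be the least worst-case number of
queries of such an algorithm. The \textit{asymptotic rate} is
\[
R^a(s,\ell)\triangleq\limsup_{t\to\infty}\frac{\log_2t}{N^a(t,s,\ell)}.
\]
The main theorem of \cite{dvps} states that
$N^a(t,s,\ell)\le s\ell\log_2t\,(1+o(1))$, whence $R^a(s,\ell)=1/(s\ell)$.

Sect.~\ref{prev} reviews the earlier arguments and compares them with ours.
Sect.~\ref{main} contains the whole proof and relies on no cited result.
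Sect.~\ref{random} gives a probabilistic extension.

\section{Previous Results}\label{prev}
The case $\ell=1$ is ordinary group testing, where $R^a(s,1)=1/s$ is classical
\cite{dh}. Angluin and Chen studied hidden graphs \cite{ac08} and hidden
hypergraphs \cite{ac06}. Chen and Hwang \cite{ch} considered the search for
several defective edges of a known hypergraph.

One approach proceeds edge by edge. Abasi, Bshouty and Mazzawi \cite{abm} use
one procedure to find a set that contains a new edge and no old one, and a
second procedure to shrink this set to an edge. Their analysis gives
$R^a(s,\ell)\ge1/(2s\ell)$. Shrinking by $\ell$ successive binary searches
would remove the factor $2$, but both procedures would still need a proof. For
$\ell$-uniform hypergraphs, Chang, Fu and Shih \cite{cfs} obtain the bound
$s\ell\log t+(6e)^\ell s^{(\ell+1)/2}$. These two papers work to reduce the
term independent of $t$, which we do not attempt.

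D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{dvps,dvps2} proceed vertex
by vertex. Their main loop maintains the vertices found, the edges on these
vertices, and a set containing a further edge. It calls three subroutines: a
binary search for a vertex, an exhaustive search for edges, and an exhaustive
search for the next set. We keep their idea of paying for one binary search
per vertex.

\subsection{Functions with Few Relevant Variables}
The work closest to ours is that of Damaschke \cite{d00,d03} on Boolean
functions with at most $k$ relevant variables. We recall from it the following
strategy for monotone functions, which uses $O(2^k+k\log t)$ queries. Keep a
set $F$ of known relevant vertices, and compare $f(A)$ with
$f(A\cup(V\setminus F))$ for all $A\subseteq F$. If two such values differ,
search between the two sets for another relevant vertex.

When unrolled, our induction performs essentially this strategy, so we claim
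no new search method. The simplification is in the proof, and it comes from
the choice of induction hypothesis. Each argument above keeps a record of what
has been found. It must show that the next search yields something outside the
record, and that the record determines the answer when the loop stops.

In Lemma~1 there is no record. A vertex leaves the ground set as soon as it is
found, and the stopping rule is just that a monotone function with
$f(\varnothing)=f(V)$ is constant. Compared with \cite{dvps}, this removes the
two exhaustive subroutines and all handling of edges during the search.
Compared with Damaschke's strategy the gain is smaller: the loop, its
invariant and its final verification become one inductive step.

\section{Adaptive Learning by Induction}\label{main}
For completeness we begin with the usual counting bound, as in \cite{dvps}.

\textbf{Theorem 1.}\quad\textit{As $t\to\infty$, we have
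$N^a(t,s,\ell)\ge s\ell\log_2t\,(1+o(1))$.}

\textbf{Proof of Theorem 1.}

Any $s$ distinct $\ell$-subsets of $[t]$ form a member of $\F(t,s,\ell)$, and
$N$ binary answers distinguish at most $2^N$ hypergraphs. Hence
\[
2^{N^a(t,s,\ell)}\ge\binom{\binom{t}{\ell}}{s}
=\frac{t^{s\ell}}{(\ell!)^s\,s!}\,(1+o(1)),
\]
and it remains to take logarithms. \qed

Next comes the main theorem of \cite{dvps}, with an explicit remainder.

\textbf{Theorem 2.}\quad\textit{For all $t$, $s$ and $\ell$,
\[
N^a(t,s,\ell)<s\ell\lceil\log_2t\rceil+2^{s\ell+2}.
\]
Consequently $N^a(t,s,\ell)=s\ell\log_2t\,(1+o(1))$ and
$R^a(s,\ell)=1/(s\ell)$.}

Including or excluding a relevant vertex splits $Q$ into two functions with
fewer relevant vertices. If we learned them separately, we might pay twice for
each remaining vertex. So we learn them together.

\textbf{Lemma 1.}\quad\textit{Let $k,m\ge0$ be integers and $|V|\le2^m$. Let
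$f_1,\dots,f_n$ be a list of unknown monotone functions on $2^V$ with at most
$k$ relevant vertices. The whole list can be determined by asking, adaptively,
for at most
\[
km+2n(2^{k+1}-1)
\]
values $f_i(S)$.}

\textbf{Proof of Lemma 1.}

We use induction on $k$, for all $n$ and $V$ at once. Number the vertices so
that $V=[r]$. Ask for the $2n$ values $f_i(\varnothing)$ and $f_i(V)$. If
$f_i(\varnothing)=f_i(V)$ for every $i$, then every $f_i$ is a known constant
and we are done.

Otherwise, for some $i$ the non-decreasing sequence
$f_i([0]),f_i([1]),\dots,f_i([r])$ jumps from $0$ to $1$. Binary search among
the $r\le2^m$ possible positions finds, with at most $m$ queries, the vertex
$v$ such that $f_i([v-1])\ne f_i([v])$. This vertex is relevant. In particular
$k\ge1$, so the case $k=0$ is already settled.

Consider the $2n$ monotone functions
\begin{equation}\label{split}
S\mapsto f_j(S),\qquad S\mapsto f_j(S\cup\{v\}),\qquad j\in[n],
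\end{equation}
of $S\subseteq V\setminus\{v\}$. They determine the original list, and each of
their values costs one query. A vertex relevant for them is relevant for the
original list and differs from $v$, so there are at most $k-1$ such vertices.
Learn these functions by the induction hypothesis. The total number of queries
is at most
\[
2n+m+(k-1)m+4n(2^k-1),
\]
which equals $km+2n(2^{k+1}-1)$. \qed

\textbf{Proof of Theorem 2.}

The function $Q$ is monotone, and only the at most $s\ell$ vertices that lie
in edges can be relevant for it. Apply Lemma~1 with $n=1$, $f_1=Q$, $k=s\ell$
and $m=\lceil\log_2t\rceil$. This gives the inequality, and Theorem~1 then
gives the two equalities. \qed

The resulting procedure is shown as Alg.~\ref{alg}. It does not need to know
$s$ or $\ell$.

\begin{algorithm}[h]
\KwData{query access to monotone $f_1,\dots,f_n$ on $2^V$}
\KwResult{the functions $f_1,\dots,f_n$}
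ask for $f_i(\varnothing)$ and $f_i(V)$, $i\in[n]$\;
\eIf{$f_i(\varnothing)=f_i(V)$ for all $i$}{
  output these constants\;
}{
  find the jump $v$ of the first non-constant $f_i$ by binary search\;
  recurse on the functions (\ref{split})\;
}
\caption{Learning a list of monotone functions}\label{alg}
\end{algorithm}

\section{Learning a Random Hidden Hypergraph}\label{random}
Suppose now that $H_{un}$ is drawn from a known distribution $P$ on
$\F(t,s,\ell)$. (This question differs from the two-stage problem in
\cite[Sect.~IV]{dvps}, which we do not treat.) Only the binary search in
Alg.~\ref{alg} has to change.

\textbf{Theorem 3.}\quad\textit{There is an adaptive algorithm that finds
every $H_{un}$ with $P(H_{un})>0$ using at most
\[
\log_2\frac1{P(H_{un})}+2s\ell+2^{s\ell+2}
\]
queries.}

Taking $P$ uniform on a subfamily $\G\subseteq\F(t,s,\ell)$, we see that the
counting bound $\log_2|\G|$ is attained for every $\G$, up to a term depending
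only on $s$ and $\ell$. For $\ell=1$ this consequence is due to Triesch
\cite{tr}, with a much smaller additive term.

We use the following result of Gilbert and Moore \cite{gm}.

\textbf{Lemma 2.}\quad\textit{For any probability distribution $p$ on $[r]$,
there is a strategy of questions ``is $v\le x$?'' that identifies each $v$
with $p(v)>0$ in at most $\log_2(1/p(v))+2$ questions.}

\textbf{Proof of Theorem 3.}

Run Alg.~\ref{alg} on $Q$. Each search for a jump removes a relevant vertex,
so there are $q\le s\ell$ searches. The other queries number
$2(1+2+\dots+2^q)<2^{s\ell+2}$.

Let $\G_a$ be the set of hypergraphs of positive probability that agree with
all answers received before the $a$-th search, and put
$\G_{q+1}=\{H_{un}\}$. Each member of $\G_a$ determines a position of the jump
being sought. Conditioning $P$ on $\G_a$ therefore gives a distribution $p_a$
of this position. Carry out the search by Lemma~2 with $p=p_a$. If $f$ is the
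function being searched, the single query $f([x])$ answers the question
``is $v\le x$?''.

Let $v_a$ be the position found. Every member of $\G_{a+1}$ belongs to $\G_a$
and has this jump, so $P(\G_{a+1})\le p_a(v_a)P(\G_a)$. Hence the searches
together use at most
\[
\sum_{a=1}^q\left(\log_2\frac{P(\G_a)}{P(\G_{a+1})}+2\right)
\le\log_2\frac1{P(H_{un})}+2s\ell
\]
queries. \qed

\begin{thebibliography}{99}
\bibitem{dvps} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii and V.~Yu.
Shchukin, ``On multistage learning a hidden hypergraph,'' arXiv:1601.06705,
2016.

\bibitem{dh} D.-Z. Du and F.~K. Hwang, \emph{Combinatorial Group Testing and
Its Applications}, 2nd ed. World Scientific, 2000.

\bibitem{ac08} D. Angluin and J. Chen, ``Learning a hidden graph using
$O(\log n)$ queries per edge,'' \emph{J. Comput. Syst. Sci.}, vol.~74,
pp.~546--556, 2008.

\bibitem{ac06} D. Angluin and J. Chen, ``Learning a hidden hypergraph,''
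\emph{J. Mach. Learn. Res.}, vol.~7, pp.~2215--2236, 2006.

\bibitem{ch} T. Chen and F.~K. Hwang, ``A competitive algorithm in searching
for many edges in a hypergraph,'' \emph{Discrete Appl. Math.}, vol.~155, 2007.

\bibitem{abm} H. Abasi, N.~H. Bshouty and H. Mazzawi, ``On exact learning
monotone DNF from membership queries,'' in \emph{Proc. ALT}, 2014,
pp.~111--124; arXiv:1405.0792.

\bibitem{cfs} H. Chang, H.-L. Fu and C.-H. Shih, ``Learning a hidden uniform
hypergraph,'' \emph{Optim. Lett.}, 2018, doi:10.1007/s11590-017-1131-z.

\bibitem{dvps2} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii and V.~Yu.
Shchukin, ``Adaptive learning a hidden hypergraph,'' arXiv:1607.00507, 2016.

\bibitem{d00} P. Damaschke, ``Adaptive versus nonadaptive attribute-efficient
learning,'' \emph{Machine Learning}, vol.~41, pp.~197--215, 2000.

\bibitem{d03} P. Damaschke, ``On parallel attribute-efficient learning,''
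\emph{J. Comput. Syst. Sci.}, vol.~67, pp.~46--62, 2003.

\bibitem{tr} E. Triesch, ``A group testing problem for hypergraphs of bounded
rank,'' \emph{Discrete Appl. Math.}, vol.~66, pp.~185--188, 1996.

\bibitem{gm} E.~N. Gilbert and E.~F. Moore, ``Variable-length binary
encodings,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~933--967, 1959.
\end{thebibliography}

\end{document}
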